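# THE PRICE OF POLYNOMIAL TIME IN SELECTING A DENSITY ESTIMATE FROM A CONVEX CLASS

Claude

*Autonomous unpublished manuscript*

Keywords: Density estimation, kernel selection, minimum distance estimate, mixtures, maximum likelihood, computational complexity.

ABSTRACT. The minimum distance method selects a convex combination of $k$ density estimates whose $L_1$ error is at most about three times the best one, plus a term that is small once the sample size $n$ is somewhat larger than $k$. We study how much of this guarantee can be had in polynomial time. Our lower bounds apply to all polynomial-time estimates, and assume the conjectured hardness of planted random constraint satisfaction problems. Let $n=\lceil k^\alpha\rceil$ with $1<\alpha<4/3$. If the best mixture of $k$ given densities has error at most $\epsilon$, then the optimal worst-case error in polynomial time is of order $\sqrt\epsilon$, and maximum likelihood attains it. For convex classes of signed kernels on the line, the best kernel estimate may have error $\epsilon$ while a polynomial-time estimate has error $1-\epsilon$. In both problems, no polynomial sample size restores a constant factor.

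## 1. Introduction.

Let $X_1,\dots,X_n$ be independent observations with an unknown density $f$ on the real line. We consider two classes of estimates indexed by the probability vectors $w=(w_1,\dots,w_k)$. The first consists of the mixtures $g_w=\sum_j w_jg_j$ of given densities $G=(g_1,\dots,g_k)$. The second consists of the kernel estimates

$$f_{n,w}(x)=\frac1n\sum_{i=1}^n\sum_{j=1}^k w_jK_j(x-X_i),$$

where the given kernels $\mathcal K=(K_1,\dots,K_k)$ integrate to one and may take negative values. Bandwidths are absorbed in the kernels. The optimal errors are

$$d(f,G)=\min_w\int|g_w-f|,\qquad R_n(f,\mathcal K)=\min_w\mathbf E\int|f_{n,w}-f|.$$

Devroye, Lugosi and Udina (1998), building on Yatracos (1985), bound the error of a minimum distance selector in terms of a shatter coefficient. For our classes, the relevant sets are inverse images of halfspaces of $\mathbb R^k$. Their method therefore gives estimates $f_n$ such that, for all $f$,

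$$\mathbf E\int|f_n-f|\le 3\,d(f,G)+O\Big(\sqrt{k\log n/n}\Big)\tag{1}$$

and

$$\mathbf E\int|f_n-f|\le(3+o(1))\,R_n(f,\mathcal K)+O\Big(\log n\sqrt{k/n}\Big),\tag{2}$$

respectively. At the end of their Section 6, they raise the problem of finding infinite kernel classes for which selection is computationally efficient.

Convex classes are the natural candidates. The risk is convex in $w$, and the corresponding $L_2$ problem is a quadratic program (Rigollet and Tsybakov, 2007). We show that convexity is nevertheless not enough. The table gives the worst-case error when the optimal error is at most $\epsilon$, $n=\lceil k^\alpha\rceil$, and $k\to\infty$. The lower bounds in the last column are conditional on the hypothesis stated in Section 2.

| Class | Sample size | Minimum distance | Polynomial time |
|---|---|---|---|
| Mixtures | $1<\alpha<4/3$ | at most $3\epsilon$ | exactly of order $\sqrt\epsilon$ |
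| Signed kernels | $1<\alpha<4/3$ | at most $3\epsilon$ | between $1-\epsilon$ and $1$ |
| Either class, $s=1,2,\dots$ | $1<\alpha<2(s+1)/3$ | at most $3\epsilon$ | at least $c_s\epsilon^{1-1/(2s)}$ |

The value $1$ in the second row is the error of the estimate that is identically zero.

Efficient constant-factor methods are known for finite classes (Mahalanabis and Štefankovič, 2008) and for piecewise polynomials (Chan, Diakonikolas, Servedio and Sun, 2014; Acharya, Diakonikolas, Li and Schmidt, 2017). Bousquet, Kane and Moran (2019) found the best factor for finite classes. For convex classes of densities, maximum likelihood is robust in the Hellinger distance (Baraud and Birgé, 2018), and our upper bound is a version of that fact. The new results are the lower bounds. We know of no earlier computational lower bound for $L_1$ selection from a convex class.

The proofs borrow three ideas. Random constraint problems were used to bound efficient classifiers by Daniely, Linial and Shalev-Shwartz (2013) and Daniely (2016). Concealing a signal with outliers that match moments is familiar from robust estimation in high dimensions (Diakonikolas, Kane and Stewart, 2017); see Hopkins and Li (2019) for a square-root barrier in robust mean estimation. Finally, we mask repeated observations with a few heavy cells, as is done in lower bounds for comparing two discrete distributions (Batu, Fortnow, Rubinfeld, Smith and White, 2013; Valiant, 2011).

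## 2. The basic construction.

All $g_j$ and $K_j$ below are step functions with rational breakpoints and values, given in an explicit list. In particular, the kernels are Riemann kernels in the sense of Devroye, Lugosi and Udina.

A *polynomial-time estimate* is a randomized algorithm that receives the list, the data and a point $x$, and returns $f_n(x)$ in time polynomial in $n$ and the length of the list. It accesses a real input by comparing it with rational numbers. We do not require that $f_n$ belong to the class, or even that it be a density.

Call a law $P$ on $\{-1,1\}^m$, $m\ge r$, *$r$-balanced* if all its probabilities are positive and rational, and any $r-1$ coordinates are independent and uniform. Given $\sigma\in\{-1,1\}^D$, a *$P$-clause* is drawn as follows. Choose distinct indices $i_1,\dots,i_m$ uniformly from $\{1,\dots,D\}$, draw $b$ from $P$ independently, and reveal the pairs

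$$(i_j,\ b_j\sigma_{i_j}),\qquad 1\le j\le m.$$

A *null clause* is one for which $b$ is uniform. Its law does not depend on $\sigma$.

HYPOTHESIS H($r$). *Fix an $r$-balanced law $P$ and $\eta>0$. Suppose that $\lfloor D^{r/2-\eta}\rfloor$ clauses are drawn independently, and are either all null clauses or all $P$-clauses for one uniformly drawn $\sigma$. No randomized polynomial-time algorithm tells which is the case with both error probabilities tending to zero as $D\to\infty$.*

This is the conjectured threshold for planted constraint satisfaction, and it is unproved. Feldman, Perkins and Vempala (2018) established the threshold $D^{r/2}$, up to logarithms, for statistical query algorithms. Kothari, Mori, O'Donnell and Witmer (2017) proved the corresponding bound for sum-of-squares refutation. Related hypotheses go back to Feige (2002). The positivity of $P$ supplies the noise needed to defeat Gaussian elimination. The first two rows of the table use only H(4).

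Put $t(b)=m^{-1}\sum_j b_j$. An *$r$-template* consists of two $r$-balanced laws $\mu,Q$ on $\{-1,1\}^m$ and a rational number $M>0$. We write

$$v=Mt,\qquad a=Q/\mu,\qquad \epsilon_0=\sum_b\big|Q(b)-(1+v(b))\mu(b)\big|,\qquad \delta=\sum_b|Q(b)-\mu(b)|.$$

The optimal error will be governed by $\epsilon_0$, and the error in polynomial time by $\delta$.

Fix an $r$-template with $r\ge4$, and rational numbers $\epsilon,\alpha,\beta$ with

$$\epsilon_0\le\epsilon,\qquad 0<\epsilon<1,\qquad 1<\alpha<r/3,\qquad 3\alpha/2<\beta<r/2.$$

We let $D\to\infty$, and set

$$k=2D,\qquad n=\lceil k^\alpha\rceil,\qquad N=\lceil D^\beta\rceil,\qquad\lambda=2n/N.$$

Note that $n^3/N^2\to0$.

The *planted array* for $\sigma$ has a Poisson($N$) number of ordinary cells and an independent Poisson($2\epsilon n$) number of heavy cells. Each cell carries an independent $\mu$-clause, with its vector $b$. An ordinary cell has weight $\lambda a(b)$, and a heavy cell has weight $1$. Let $L$ be the number of cells and $W$ their total weight. Arrange the cells in random order as $L$ equal subintervals of $[0,1]$. We define three functions, all zero outside $[0,1]$:

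- The density $f$ equals $L/W$ times the weight on each cell.
- The function $f^\circ$ equals $a(b)$ on ordinary cells and $0$ on heavy cells.
- The function $\Phi$ equals $v(b)$ on each cell.

The *null array* is defined in the same way, with $\mu$ and $Q$ uniform and $\Phi=0$. The *visible part* of an array is its ordered sequence of clauses. It includes neither the vectors $b$ nor the weights.

We write $\mathbf 1$ for the indicator of $[0,1]$. For random quantities, $o(1)$ denotes convergence to zero in probability, uniformly in $\sigma$.

LEMMA 1. *In the planted array,*

$$\int|f-f^\circ|\le2\epsilon+o(1),\qquad\int|f^\circ-\mathbf 1-\Phi|=\epsilon_0+o(1),\qquad\int|f^\circ-\mathbf 1|=\delta+o(1),$$

*and $\int\Phi=o(1)$. The same holds in the null array, with $\epsilon_0$ and $\delta$ replaced by $0$.*

PROOF. By the law of large numbers, $L/N\to1$, $W/(2n)\to1+\epsilon$ and $\int f^\circ\to1$. On ordinary cells, $f=(\lambda L/W)f^\circ$, and $\lambda L/W\to1/(1+\epsilon)$. The heavy cells have $f$-mass $\epsilon/(1+\epsilon)+o(1)$. This gives the first claim. The heavy cells have total length $o(1)$, and $v$ is bounded and has mean zero under $\mu$. The other claims thus follow by averaging over the ordinary cells. $\square$

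Let $U$ be the uniform density on $[0,L^{-2}]$, and put $f^{(\gamma)}=(1-\gamma)f+\gamma U$. All our lower bounds are consequences of the next result, which is proved in the Appendix.

THEOREM 1. *Assume* H($r$), *and let $\gamma\in\{0,\epsilon\}$. Let $\mathcal L$ be a list of step functions computed in polynomial time from the visible part of an array. Suppose that the pair $(\mathcal L,f^{(\gamma)})$ has a certain property with probability tending to one, uniformly in $\sigma$, in both the planted and the null array. Then for every polynomial-time estimate there are infinitely many $D$ for which some realization of the pair, from one of the two arrays, has this property and satisfies*

$$\mathbf E\int|f_n-f^{(\gamma)}|>\frac\delta2-5\epsilon.$$

*Here $f_n$ is computed from $\mathcal L$ and $n$ independent observations with density $f^{(\gamma)}$.*

Our templates will be exchangeable, so we specify them through the law of $t$. Distances between exchangeable laws equal the distances between the corresponding laws of $t$. On the cube, the $j$-th elementary symmetric polynomial of $b$ is a polynomial of degree $j$ in $t$. Hence an exchangeable law with positive rational probabilities is $r$-balanced whenever the first $r-1$ moments of $t$ agree with those under the uniform law.

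## 3. Mixtures: maximum likelihood.

Let $n\ge2$, and put $\ell(w)=\sum_i\log g_w(X_i)$, omitting observations at which all the $g_j$ vanish. This function is concave, so convex programming finds $\tilde w$ with $\ell(\tilde w)\ge\max\ell-1$ in polynomial time. Round each coordinate of $(1-1/n)\tilde w$ up to a multiple of $1/(nk)$, and add any unused mass to the first coordinate. The resulting probability vector $\hat w$ satisfies $\ell(\hat w)\ge\max\ell-3$.

The following bound is known in substance; see van de Geer (2000) and Baraud and Birgé (2018). We include a short proof.

THEOREM 2. *For all densities $f,g_1,\dots,g_k$ and all $n\ge2$,*

$$\mathbf E\int|g_{\hat w}-f|\le5\sqrt{d(f,G)}+10\sqrt{\frac{k\log(n+1)}n}.$$

PROOF. Let $q$ be a best mixture and $d=\int|q-f|$. With $0/0=0$, define

$$T_w=\frac{q-g_w}{q+g_w},\qquad\Delta_w=\int\frac{(q-g_w)^2}{q+g_w}.$$

Then $|T_w|\le1$, $\int qT_w=\Delta_w/2$ and $\int qT_w^2\le\Delta_w$. It follows that $\int fT_w\ge\Delta_w/2-d$ and $\int fT_w^2\le\Delta_w+d$. Since $e^x\le1+x+x^2$ for $|x|\le1$, each fixed $w$ satisfies

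$$\mathbf E\exp\Big(\frac{n(\Delta_w-5d)}{16}-\frac14\sum_{i=1}^nT_w(X_i)\Big)\le1.\tag{3}$$

The function $(q+g_{\hat w})/2$ is a mixture, and at the retained observations,

$$\log\frac{q+g_{\hat w}}{2g_{\hat w}}=-\log(1-T_{\hat w})\ge T_{\hat w}.$$

At the omitted ones, $T_{\hat w}=0$. Thus $\sum_iT_{\hat w}(X_i)\le3$.

The vector $\hat w$ has at most $(e(n+1))^k$ possible values. Summing (3) over them and applying Jensen's inequality, we obtain

$$\mathbf E\Delta_{\hat w}\le5d+\frac{12+16k(1+\log(n+1))}n.$$

By the Cauchy-Schwarz inequality, $\int|g_{\hat w}-f|\le d+\sqrt{2\Delta_{\hat w}}$. The result follows because $d\le2$. $\square$

## 4. Mixtures: lower bounds.

The case $s=1$ of the next theorem shows that the square root in Theorem 2 cannot be improved in polynomial time.

THEOREM 3. *Let $s\ge1$ be an integer, assume* H($2s+2$), *and let $1<\alpha<2(s+1)/3$ be rational. There is a constant $c_s>0$ with the following property. For every polynomial-time estimate and every $0<\epsilon<c_s$, there are infinitely many $k$ for which one can find step densities $f,g_1,\dots,g_k$ on $[0,1]$ such that, with $n=\lceil k^\alpha\rceil$,*

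$$d(f,G)\le\epsilon\qquad\text{and}\qquad\mathbf E\int|f_n-f|\ge c_s\,\epsilon^{1-1/(2s)}.$$

*Each $g_j$ is uniform on a union of intervals, and the list $G$ has length polynomial in $k$.*

LEMMA 2. *For every sufficiently large multiple $m$ of $2(s+1)$, there is a $(2s+2)$-template with*

$$M\le1,\qquad\epsilon_0\le Cm^{-s},\qquad\delta\ge c\,m^{1/2-s},$$

*where $c,C>0$ depend only on $s$.*

PROOF. Let $B$ be the law of $t$ when $b$ is uniform, and let $I=\{t:mt^2\le1\}$. Let $\omega$ be uniform on the points $\pm t_j$, where $t_j=j/(s+1)$, $1\le j\le s+1$. These points are possible values of $t$.

By the central limit theorem, the matrix with entries $\int_I(mt^2)^{i+j}\,dB$, $0\le i,j\le s$, converges to a positive definite matrix. Hence there is a polynomial $p$ of degree at most $s$, with rational coefficients, such that

$$\int_Ip(mt^2)(mt^2)^i\,dB=m^{-s}\int(mt^2)^i\,d\omega,\qquad0\le i\le s.$$

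The right sides are at most $1$. Therefore $|p|\le C_1$ on $[0,1]$, for an integer $C_1$ that depends only on $s$. Define

$$\mu=B+\frac1{2C_1}\Big(m^{-s}\omega-p(mt^2)\,B|_I\Big).$$

This is a symmetric probability law with $\mu\ge B/2$. Its first $2s+1$ moments are those of $B$, and $\mu(\{t_j\})\ge c\,m^{-s}$.

Next, choose an odd function $\rho$, supported on the points $\pm t_j$, such that

$$\int\rho(t)\,t^{2i+1}\,d\mu=\int t^{2i+2}\,d\mu,\qquad0\le i\le s.$$

In the unknowns $\rho(t_j)\mu(\{t_j\})$, this is a nonsingular Vandermonde system whose matrix depends only on $s$. Its right sides are at most $\int t^2d\mu=1/m$. The solution is rational, and

$$\int|\rho|\,d\mu\le C/m,\qquad|\rho|\le C_2m^{s-1}$$

for a positive integer $C_2$ depending only on $s$.

Set $M=1/(4C_2m^{s-1})$ and $Q=(1+M(t-\rho))\mu$. We have $M|t-\rho|\le1/2$, and $t-\rho$ is orthogonal under $\mu$ to all polynomials of degree at most $2s+1$. So $Q$ is a $(2s+2)$-balanced law. Finally,

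$$\epsilon_0=M\int|\rho|\,d\mu\le\frac{CM}m,\qquad\delta\ge M\Big(\frac12\int|t|\,dB-\frac Cm\Big)\ge\frac{cM}{\sqrt m}.\qquad\square$$

PROOF OF THEOREM 3. Choose a rational $\epsilon'\in[\epsilon/13,\epsilon/12]$, and use Lemma 2 with the smallest admissible $m$ such that $Cm^{-s}\le\epsilon'$. For small $\epsilon$,

$$\delta/2-5\epsilon'\ge c_s\,\epsilon^{1-1/(2s)}.\tag{4}$$

Build the arrays with $\epsilon'$ in the role of $\epsilon$. For $1\le i\le D$ and $\tau=\pm1$, let $A_{i,\tau}$ be the union of the cells whose clause contains the pair $(i,\tau)$. A cell belongs to $A_{i,\tau}$ with probability $m/(2D)$. As $\beta>1$, Chernoff's bound shows that, with probability tending to one,

$$0<|A_{i,\tau}|\le m/D\quad\text{for all }i,\tau,\tag{5}$$

where $|\cdot|$ denotes length. Let $G$ consist of the $k=2D$ uniform densities on these sets. It is determined by the visible part.

On a cell with vector $b$, the pairs of the clause satisfy $\tau\sigma_{i_j}=b_j$. In the planted array we thus have

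$$\frac1m\sum_{i,\tau}(1+M\tau\sigma_i)\,I_{A_{i,\tau}}=\mathbf 1+\Phi.$$

The coefficients are nonnegative because $M\le1$. Hence $(\mathbf 1+\Phi)/(1+\int\Phi)$ is a mixture of $G$. In the null array, the same identity with $M$ replaced by $0$ shows that $\mathbf 1$ is a mixture.

By Lemma 1, $d(f,G)\le3\epsilon'+o(1)$ in both arrays. Apply Theorem 1 with $\gamma=0$, and use (4). $\square$

COROLLARY 1. *Suppose that a polynomial-time estimate satisfies*

$$\mathbf E\int|f_n-f|\le\varphi(d(f,G))+C\,k^{u}n^{-z}$$

*for all $G$, $f$ and $n$, where $\varphi$ is nondecreasing and $C,u,z>0$.*

*(i) Under* H(4), *if $u/z<4/3$, then $\varphi(\epsilon)\ge c_1\sqrt\epsilon$ for all small $\epsilon$.*

*(ii) If* H($r$) *holds for all even $r\ge4$, then there is $\kappa>0$ such that $\varphi(\epsilon)\ge\epsilon^{1-\kappa}$ for all small $\epsilon$.*

PROOF. Take a rational $\alpha>\max(1,u/z)$, with $\alpha<4/3$ in case (i). The last term tends to zero along $n=\lceil k^\alpha\rceil$. Apply Theorem 3 with $s=1$ in case (i), and with $s$ large enough in case (ii). $\square$

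Under the hypothesis of (ii), inequality (1) therefore remains out of reach even if the factor $3$ is replaced by a power of $\log(1/d(f,G))$ and $\sqrt k$ by an arbitrary power of $k$.

## 5. Kernel estimates: convex classes of kernels.

For nonnegative kernels, we may compute the $k$ kernel estimates from half of the data and apply Theorem 2 to the other half. By Lemma 14 of Devroye, Lugosi and Udina (1998), halving the sample increases the optimal error by at most a constant factor. This gives a polynomial-time estimate with error

$$O\Big(\sqrt{R_n(f,\mathcal K)}+\sqrt{k\log n/n}\Big).$$

For signed kernels, no function of $R_n$ that vanishes continuously at zero can take the place of the square root.

THEOREM 4. *Assume* H(4), *and let $1<\alpha<4/3$ be rational. For every polynomial-time estimate and every $0<\epsilon<1$, there are infinitely many $k$ for which one can find step kernels $K_1,\dots,K_k$ and a density $f$ on $[0,1]$ such that, with $n=\lceil k^\alpha\rceil$,*

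$$R_n(f,\mathcal K)\le\epsilon\qquad\text{and}\qquad\mathbf E\int|f_n-f|\ge1-\epsilon.$$

*The list $\mathcal K$ has length polynomial in $k$, and $\int|K_j|$ is bounded by a constant depending only on $\epsilon$.*

*Under the assumptions of Theorem 3 on $s$, $\alpha$ and $\epsilon$, the same holds with lower bound $c_s\epsilon^{1-1/(2s)}$, and with the bound on $\int|K_j|$ depending on $\epsilon$ alone.*

Optimizing over a bandwidth as well can only decrease the optimal error. The theorem thus also applies to the joint choice of bandwidth and kernel.

Signed kernels allow templates with $M>1$, and these can be much more extreme.

LEMMA 3. *For every $\eta>0$, there is a $4$-template with $\epsilon_0\le\eta$ and $\delta\ge2-\eta$.*

PROOF. Let $h$ be a large even integer, $m=h^6$ and $M=h^4$. Every integer in $[-M,M]$ is a possible value of $v$. Under the uniform law, the first three moments of $v$ are $0,h^2,0$.

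Let $\Gamma$ be a fixed law on finitely many integers, with rational probabilities and mean $\xi\ge0$. We modify it to have these three moments. Write $[x]$ for the unit mass at $x$. The measure

$$\Gamma'=\Gamma+(\xi/h)[-h]$$

has mass $1+O(1/h)$, and its first three moments are $0$, $O(h)$ and $O(h^2)$. Let $\omega$ be uniform on $\{\pm M,\pm M/2\}$, and put

$$\omega'=[M]-[-M]-2[M/2]+2[-M/2].$$

The second moment of $\omega$ is $5M^2/8$. The mass and the first two moments of $\omega'$ vanish, and its third moment is $3M^3/2$.

In the measure $\Gamma'+p\omega+u\omega'$, choose $u$ to cancel the third moment, and choose $p$ to make the second moment $h^2$ times the mass. These numbers are rational, with $u=O(h^{-10})$ and $p\sim(8/5)h^{-6}$. The measure is therefore nonnegative for large $h$. Normalize it, and mix in the uniform law on the cube with weight $h^{-6}$.

The result is a $4$-balanced law $\Gamma^*$ with $\int|d\Gamma^*-d\Gamma|=O(1/h)$. If $\xi=0$, only a mass $O(h^{-6})$ has been moved. As $|v|\le h^4$, we then also have

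$$\int(1+|v|)\,|d\Gamma^*-d\Gamma|=O(h^{-2}).$$

Now fix an integer $q>4/\eta$, $q\ge2$, and take

$$\Gamma_0=(1-1/q)[-1]+(1/q)[q-1],\qquad\Gamma_1=[q-1].$$

The law $\Gamma_0$ has mean zero, and $(1+v)\Gamma_0=\Gamma_1$. With $\mu=\Gamma_0^*$ and $Q=\Gamma_1^*$, we obtain $\epsilon_0=O(1/h)$ and $\delta\ge2-2/q-O(1/h)$. $\square$

We turn an array into a class of kernels by means of the narrow peak $\epsilon U$ in $f^{(\epsilon)}$. The observations in this peak reproduce the kernel itself in the estimate. With $A_{i,\tau}$ as in Section 4, define

$$\phi_i=\frac{I_{A_{i,1}}-I_{A_{i,-1}}}m,\qquad K_{i,\tau}=K_0+\frac{\tau MD}\epsilon\Big(\phi_i-\mathbf 1\int\phi_i\Big),$$

where $K_0$ is the uniform density on $[-\epsilon,\epsilon]$. Let $\mathcal K$ be the list of the $2D$ kernels $K_{i,\tau}$. The same rule, with the same $M$, is used in both arrays.

LEMMA 4. *In both arrays, with probability tending to one,*

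$$\max_{i,\tau}\int|K_{i,\tau}|\le1+\frac{4M}\epsilon\qquad\text{and}\qquad R_n(f^{(\epsilon)},\mathcal K)\le12\epsilon.$$

PROOF. The first bound follows from (5). For the second, consider

$$K=K_0+\frac1\epsilon\Big(\Phi-\mathbf 1\int\Phi\Big).$$

In the planted array, $K$ is the average of the kernels $K_{i,\sigma_i}$. In the null array, $K=K_0$ is the average of all the kernels. The bias of the corresponding estimate is

$$K*f^{(\epsilon)}-f^{(\epsilon)}=(\mathbf 1+\Phi-f^{(\epsilon)})+(K_0*f^{(\epsilon)}-\mathbf 1)+(\Phi*U-\Phi)+\frac{1-\epsilon}\epsilon\,\Phi*f-\frac{\int\Phi}\epsilon\,\mathbf 1*f^{(\epsilon)}.$$

We bound the $L_1$ norms of the five terms. By Lemma 1, the first is at most $5\epsilon+o(1)$, and the last is $o(1)$. The function $\Phi$ has total variation at most $2ML$, so the third is at most $2M/L$.

For the other two, condition on $L\in[N/2,2N]$. Let $v_j$ be the value of $\Phi$ on cell $j$, and $u_j$ the weight of that cell. The pairs $(v_j,u_j)$ are i.i.d., and for large $D$,

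$$\mathbf Ev_j=0,\qquad|v_j|\le M,\qquad0\le u_j\le1,\qquad\mathbf Eu_j^2\le\mathbf Eu_j\le4n/N.$$

At every point, $K_0*\Phi$ has mean zero and variance at most $M^2/(2\epsilon L)$. It vanishes outside $[-1,2]$. Hence the second term has norm at most

$$\int|f^{(\epsilon)}-\mathbf 1-\Phi|+\int|K_0*\Phi|+\int|K_0*\mathbf 1-\mathbf 1|\le6\epsilon+o(1).$$

The convolution of the indicators of cells $j$ and $l$ depends only on $j+l$, and has integral $L^{-2}$. Consequently,

$$\int|\Phi*f|\le\frac1{WL}\sum_p|S_p|,\qquad S_p=\sum_{j+l=p}v_ju_l,$$

with fewer than $2L$ values of $p$. Apart from at most one diagonal term, $S_p$ is a sum of at most $L/2$ independent centered variables $v_ju_l+v_lu_j$. Thus

$$\mathbf E|S_p|\le M+M\sqrt{8nL/N}\le5M\sqrt n.$$

Since $W\ge n$ with probability tending to one, the fourth term is $o(1)$. The integrated bias is therefore at most $11\epsilon+o(1)$.

Finally, $|K|\le(1+2M)/\epsilon$, and the estimate vanishes outside $[-1,2]$. Its expected $L_1$ distance from its mean is at most $3(1+2M)/(\epsilon\sqrt n)$. $\square$

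PROOF OF THEOREM 4. Choose a rational $\epsilon'\in[\epsilon/13,\epsilon/12]$, and take the template of Lemma 3 with $\eta=\epsilon'$. Apply Lemma 4 and Theorem 1 with $\epsilon'$ in the role of $\epsilon$, and $\gamma=\epsilon'$. The optimal error is at most $12\epsilon'\le\epsilon$, while $\delta/2-5\epsilon'\ge1-\epsilon$. For the last assertion, use the template of Lemma 2 and (4). $\square$

## 6. Remarks.

The difficulty arises from the combination of limited time and limited data. If the candidates are constant on $L$ common cells and $n$ is much larger than $L$, a linear program can fit them to the histogram. In our examples, $k\ll n\ll L$: there are enough data to determine the weights, but too few to inspect the cells one at a time.

The lower bounds concern the worst classes of a given dimension, and do not exclude fast methods for particular kernel families. Two questions remain open. We do not know whether the exponent $1-1/(2s)$ can be attained with a polynomial sample size when $s\ge2$. Nor do we know whether the square root can be avoided for convex classes of nonnegative kernels.

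## 7. Appendix: Proof of Theorem 1.

We must produce a sample from $f$ without knowing $\sigma$. A cell that is observed once has essentially a $Q$-clause, and such clauses are available. A cell observed twice has a vector $b$ with law essentially proportional to $a^2\mu$, which need not be balanced. The heavy cells allow us to leave out such cells without appreciably changing the distribution of the data.

Put $A=\max_b a(b)\ge1$, $\theta=1/(2A)$, and

$$Q_0=\frac{\mu-\theta Q}{1-\theta}.$$

The law $Q_0$ is $r$-balanced, and so is the product $P=\mu\times Q\times Q_0$. From each $P$-clause we can extract a $\mu$-clause, a $Q$-clause or a $Q_0$-clause, by keeping one block and discarding the others. A null clause yields a null clause.

LEMMA 5. *There is a polynomial-time procedure that uses at most $2N$ clauses and returns a visible part and $n$ points. Given $P$-clauses for $\sigma$, the law of its output is within $o(1)$ in total variation, uniformly in $\sigma$, of the law of the visible part of the planted array together with $n$ independent observations from its density $f$. Given null clauses, the same holds for the null array.*

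PROOF. In the planted array, place in each cell an independent Poisson number $\nu$ of uniform points, with mean equal to the weight of the cell. Given the array and the number of points, the points in random order are i.i.d. with density $f$. With probability tending to one there are at least $n$ of them, and we keep the first $n$.

Let $\pi_x$ be the Poisson law with mean $x$. The numbers of cells of the various types $(b,\nu)$ are independent Poisson variables with means

$$\Lambda(b,\nu)=\mu(b)\big(N\pi_{\lambda a(b)}(\nu)+2\epsilon n\,\pi_1(\nu)\big).$$

Given these numbers and $\sigma$, the indices in the clauses, the order of the cells and the positions of the points are all uniform. It suffices, therefore, to approximate the joint law of these numbers. We replace their means by

$$\Lambda'(b,\nu)=2\epsilon n\,\pi_1(\nu)\mu(b)+\begin{cases}N\mu(b)-2nQ(b),&\nu=0,\\2nQ(b),&\nu=1,\\0,&\nu\ge2.\end{cases}$$

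For $0\le x\le1$, we have $|\pi_x(0)-1+x|\le x^2$ and $|\pi_x(1)-x|\le x^2$, and $\pi_x(\nu)\le ex^2\pi_1(\nu)$ for $\nu\ge2$. Once $\lambda A\le1$, it follows that

$$|\Lambda-\Lambda'|\le eA^2N\lambda^2\,\mu(b)\pi_1(\nu),\qquad\Lambda'\ge2\epsilon n\,\mu(b)\pi_1(\nu).$$

Hence

$$H:=\sum_{b,\nu}\big(\sqrt\Lambda-\sqrt{\Lambda'}\big)^2\le\sum_{b,\nu}\frac{(\Lambda-\Lambda')^2}{\Lambda'}\le\frac{e^2A^4N^2\lambda^4}{2\epsilon n}=\frac{8e^2A^4}\epsilon\cdot\frac{n^3}{N^2}\to0.$$

The Hellinger affinity of the two products of Poisson laws is $e^{-H/2}$. Their total variation distance thus tends to zero.

It remains to generate the cells with means $\Lambda'$. We have

$$N\mu-2nQ=\Big(N-\frac{2n}\theta\Big)\mu+\frac{2n(1-\theta)}\theta\,Q_0,$$

and both coefficients are positive for large $D$. Take four groups of cells, with independent Poisson sizes, as follows.

| Mean number of cells | Clause | Points in each cell |
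|---|---|---|
| $N-2n/\theta$ | $\mu$ | $0$ |
| $2n(1-\theta)/\theta$ | $Q_0$ | $0$ |
| $2n$ | $Q$ | $1$ |
| $2\epsilon n$ | $\mu$ | Poisson(1) |

Shuffle the cells, place the points, and keep $n$ of the points at random. This procedure makes no use of $\sigma$ or of the vectors $b$. On $P$-clauses, the cell types have means $\Lambda'$. On null clauses, they have the means $\Lambda'$ that correspond to uniform $\mu$ and $Q$, since the first two groups have total mean $N-2n$. The bound on $H$ applies in that case as well.

The probability of needing more than $2N$ clauses, or of obtaining fewer than $n$ points, tends to zero. A uniform point is stored as a rational interval, which is split with the appropriate probabilities whenever a comparison is made. These choices and the Poisson variables can be generated in polynomial time with total variation error $o(1)$. $\square$

PROOF OF THEOREM 1. Suppose that the conclusion fails. Then, for all large $D$, the estimate has expected error at most $\delta/2-5\epsilon$ on every realization with the stated property.

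Run the procedure of Lemma 5 and compute $\mathcal L$. Replace each observation, independently with probability $\gamma$, by a draw from $U$. Evaluate the estimate at an independent uniform point $Y$ of $[0,1]$, and return

$$T=\min\big(|f_n(Y)-1|,\,A\big).$$

If the procedure fails, return $0$. Since $T$ is bounded, replacing the simulated input by an exact array and sample changes $\mathbf ET$ by $o(1)$.

The functional $S(g)=\int_0^1\min(|g-1|,A)$ is bounded and satisfies $|S(g)-S(g')|\le\int|g-g'|$. By Lemma 1,

$$\int|f^{(\gamma)}-f^\circ|\le4\epsilon+o(1).$$

As $|f^\circ-1|\le A$, the same lemma gives $S(f^\circ)=\delta+o(1)$ in the planted array and $S(f^\circ)=o(1)$ in the null array. Therefore, uniformly in $\sigma$,

$$\mathbf E\{T\mid\sigma\}\ge\frac\delta2+\epsilon-o(1)\quad\text{for $P$-clauses},\qquad\mathbf ET\le\frac\delta2-\epsilon+o(1)\quad\text{for null clauses}.$$

Repeat the experiment $\lceil\log D\rceil$ times with fresh clauses, and compare the average of the results with $\delta/2$. Given $\sigma$, the repetitions are independent, so both error probabilities tend to zero by Chebyshev's inequality. The test runs in polynomial time and uses at most $2N\lceil\log D\rceil$ clauses. Since $\beta<r/2$, this contradicts H($r$). $\square$

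## 8. References

- J. Acharya, I. Diakonikolas, J. Li, and L. Schmidt, "Sample-optimal density estimation in nearly-linear time," *Symposium on Discrete Algorithms*, 2017.
- Y. Baraud and L. Birgé, "Rho-estimators revisited: general theory and applications," *Annals of Statistics*, vol. 46, 2018.
- T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White, "Testing closeness of discrete distributions," *Journal of the ACM*, vol. 60, 2013.
- O. Bousquet, D. Kane, and S. Moran, "The optimal approximation factor in density estimation," *Conference on Learning Theory*, 2019.
- S.-O. Chan, I. Diakonikolas, R. A. Servedio, and X. Sun, "Efficient density estimation via piecewise polynomial approximation," *Symposium on Theory of Computing*, 2014.
- A. Daniely, "Complexity theoretic limitations on learning halfspaces," *Symposium on Theory of Computing*, 2016.
- A. Daniely, N. Linial, and S. Shalev-Shwartz, "More data speeds up training time in learning halfspaces over sparse vectors," *Advances in Neural Information Processing Systems*, 2013.
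- L. Devroye, G. Lugosi, and F. Udina, "Inequalities for a new data-based method for selecting nonparametric density estimates," working paper, Pompeu Fabra University, 1998.
- I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *Symposium on Foundations of Computer Science*, 2017.
- U. Feige, "Relations between average case complexity and approximation complexity," *Symposium on Theory of Computing*, 2002.
- V. Feldman, W. Perkins, and S. Vempala, "On the complexity of random satisfiability problems with planted solutions," *SIAM Journal on Computing*, vol. 47, 2018.
- S. B. Hopkins and J. Li, "How hard is robust mean estimation?" *Conference on Learning Theory*, 2019.
- P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer, "Sum of squares lower bounds for refuting any CSP," *Symposium on Theory of Computing*, 2017.
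- S. Mahalanabis and D. Štefankovič, "Density estimation in linear time," *Conference on Learning Theory*, 2008.
- P. Rigollet and A. B. Tsybakov, "Linear and convex aggregation of density estimators," *Mathematical Methods of Statistics*, vol. 16, 2007.
- P. Valiant, "Testing symmetric properties of distributions," *SIAM Journal on Computing*, vol. 40, 2011.
- S. van de Geer, *Empirical Processes in M-Estimation*, Cambridge University Press, 2000.
- Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Annals of Statistics*, vol. 13, pp. 768–774, 1985.
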